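# Certifiable CMI : Lower Confidence Bounds for Conditional Mutual Information under Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier based estimates of mutual information are lower bounds with high probability, with constants that do not depend on the dimension. We ask how much of this guarantee survives for Conditional Mutual Information (CMI) under the distributional assumption used to analyze the CCMI estimator, namely a density between two constants $\alpha$ and $\beta$. Without an upper bound on the density, no positive CMI can be certified. We show that the bound alone, with no smoothness in the conditioning variable, changes the answer, and we identify the certifiable value of every distribution. If $D$ is the largest CMI that the bounds allow, then $2I(X;Y|Z)-D$ can always be certified, by adding two mutual information estimates instead of subtracting them. The threshold $D/2$ is sharp: exactly when $\alpha=0$ and $\beta$ is a square, and to leading order in general. Below the threshold, smoothness in $(x,y)$ is an obstacle. Among $s$-smooth densities, with $d=\min(d_x,d_y)$, the largest certifiable value is of order $\beta^{-2s/(d-2s)}$ for $s<d/2$, is $e^{-\Theta(\sqrt\beta)}$ for $s=d/2$, and is eventually zero for $s>d/2$. As an application, we determine how large the density bound must be, relative to the sample size, for the no-free-lunch phenomenon of conditional independence testing to set in.

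## 1 Introduction

For random vectors $X,Y,Z$ with joint density $p$, the conditional mutual information is

$$I(X;Y|Z)=\iiint p(x,y,z)\log\frac{p(x,y,z)\,p(z)}{p(x,z)\,p(y,z)}\,dx\,dy\,dz .$$

It vanishes exactly when $X\perp Y|Z$. In applications it usually supports a one-sided claim: an edge is kept in a graph, or a feature in a model, because the CMI is at least some value. Such a claim calls for a lower confidence bound.

Conditioning makes this difficult. A common cause of $X$ and $Y$ may be encoded in digits of $Z$ that no sample resolves. However, a cause that explains much of the dependence must concentrate both $X$ and $Y$, and concentration makes the density large. A density bound therefore limits what can be hidden.

### 1.1 Prior Art

Mukherjee, Asnani and Kannan (2019) estimate mutual information (MI) by inserting the odds of a classifier into the Donsker-Varadhan formula. Their estimator CCMI is the difference $\hat I(X;Y,Z)-\hat I(X;Z)$. They assume compact support and densities in $[\alpha,\beta]$, and prove consistency for both MI and CMI. Their finite sample lower bound (their Theorem 2) covers MI only. Molavipour et al. (2019) remark that the difference is not evidently a bound in either direction.

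Shah and Peters (2020) proved that a conditional independence test valid for all densities has no power against any alternative. Their nulls hide $X$ in the digits of $Z$, and do not share a density bound. Sutherland (2026), the closest work to ours, does impose a common bound. She constructs particular dependent laws that are setwise limits of bounded nulls, and shows that no test of pointwise asymptotic level is consistent against every alternative. This does not determine which alternatives can be detected at finite sample level, or how much CMI can be certified. The positive results of Neykov et al. (2021) and Boeken et al. (2026) for continuous $Z$ assume regularity in $z$.

Several of our tools are borrowed. Donoho (1988) tied one-sided inference to lower semicontinuity, and relaxing an integral functional by convexifying its integrand is classical (Ekeland and Temam 1976). The optimization that arises here resembles relaxed common information (Wyner 1975; Sula and Gastpar 2019), with a pointwise constraint in place of an information constraint. Its zero set is akin to the partition bound of communication complexity (Jain and Klauck 2010; Prabhakaran and Prabhakaran 2015). From that field we also take the use of factorization norms, spectral bounds and Hadamard matrices (Linial and Shraibman 2009). The critical smoothness $d/2$ is familiar from Bernstein's theorem on absolutely convergent Fourier series.

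We are not aware of any work on the following question: ***If we know only that the density is bounded, how much conditional mutual information can be certified from samples?***

### 1.2 Our Contribution

**The Certifiable Value:** We identify a functional $\underline I$ that no valid lower bound can exceed and that one valid lower bound attains in the limit. It is strictly below the CMI at every dependent law in the interior of the model. Hence the finite sample guarantee for MI extends to no consistent CMI estimator.

**Sum Based Certification:** We prove $\underline I\ge I(X;Y,Z)+I(Y;X,Z)-D\ge 2I(X;Y|Z)-D$ and show that this trade-off is sharp. The certificate uses two calls to the classifier based MI estimator.

**A Transition at Smoothness $d/2$:** We give a second certificate, based on an operator norm, and use it to obtain matching upper and lower bounds on $\underline I$ over smoothness classes.

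**Conditional Independence Testing:** We characterize the alternatives that can be detected under a density bound, and find the critical size of the bound for each sample size. No constant in these bounds depends on $d_z$.

## 2 Certification of Conditional Mutual Information

### 2.1 Problem Formulation

Let $\mathcal X,\mathcal Y,\mathcal Z$ be unit cubes of dimensions $d_x,d_y,d_z\ge1$. Fix $0\le\alpha<1<\beta<\infty$, where $\alpha=0$ means that no lower bound is known. Let $\mathcal P$ be the set of densities on $\mathcal X\times\mathcal Y\times\mathcal Z$ with values in $[\alpha,\beta]$. We write $I(p)$ for the CMI under $p$, in nats, and observe $n$ i.i.d. samples.

**Definition 1.** A statistic $L_n$, possibly randomized, is a *$\delta$-certificate* if $\Pr_p(L_n>I(p))\le\delta$ for every $p\in\mathcal P$.

**Definition 2.** An *extension* of $p$ is a measurable function $r(x,y,z,w)\in[\alpha,\beta]$, $w\in[0,1]$, with $\int r\,dw=p$. Write $I(r)=I(X;Y|Z,W)$ under $r$. The *certifiable CMI* is

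$$\underline I(p)=\inf\{I(r): r\text{ is an extension of }p\}.$$

Taking $r=p$ shows that $0\le\underline I\le I$.

Let $\mathcal G$ be the set of measurable $g:\mathcal X\times\mathcal Y\to[\alpha,\beta]$, which we call *slices*. For a slice with marginals $g_X,g_Y$ and mass $m=\int g$, put

$$\bar g=\frac{g_X\otimes g_Y}{m},\qquad \varphi(g)=\int g\log\frac g{\bar g},$$

both taken to be zero if $m=0$. With $p_z=p(\cdot,\cdot,z)$, we have $I(p)=\int\varphi(p_z)\,dz$ and $I(r)=\iint\varphi(r_{z,w})\,dz\,dw$. For a bounded critic $f(x,y,z)$, define

$$\Lambda(f)=\int\sup_{g\in\mathcal G}\Big[\int f_z\,g-\varphi(g)\Big]dz .$$

### 2.2 The Certifiable Value

**Theorem 1.** Let $0<\delta<1$.

(a) Every $\delta$-certificate satisfies $\Pr_p(L_n>\underline I(p))\le\delta$ for every $p\in\mathcal P$.

(b) $\underline I(p)=\sup_f\{\mathbb E_pf-\Lambda(f)\}$. If $\alpha>0$, the supremum is attained by a critic with $\|f\|_\infty\le2\log(\beta/\alpha)$.

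(c) There are $\delta$-certificates $L_n$ such that $L_n\to\underline I(p)$ almost surely, for every $p\in\mathcal P$.

Part (a) comes from writing $W$ into distant digits of $Z$, and the other parts from convex duality. The proof is in Section 7.

By Hoeffding's inequality, any critic chosen independently of the sample gives the $\delta$-certificate

$$\frac1n\sum_{i=1}^n f(x_i,y_i,z_i)-\Lambda(f)-\|f\|_\infty\sqrt{\frac{2\log(1/\delta)}n}.\tag{1}$$

For $\alpha>0$, the optimal critic thus reaches $\underline I(p)$ at rate $\log(\beta/\alpha)/\sqrt n$ in every dimension. The remaining gap to $I(p)$ does not close with more data.

**Proposition 1.** If $\alpha+\epsilon\le p\le\beta-\epsilon$ for some $\epsilon>0$, and $I(p)>0$, then $\underline I(p)<I(p)$.

*Proof.* Conditional dependence gives bounded functions $a(X,Z)$ and $b(Y,Z)$ with $\mathbb E[a|Z]=\mathbb E[b|Z]=0$ and $\mathbb E[ab]>0$. For instance, take two conditionally centered indicators and multiply one by the sign of their conditional covariance. Put $\zeta=a+b$, and let $r=p(1\pm t\zeta)$ on the two halves of the $w$-interval. This is an extension for small $t$.

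For any sub-tuple $V$, the marginal of $p(1\pm t\zeta)$ is $p_V(1\pm t\,\mathbb E[\zeta|V])$. Expanding the four entropies in the CMI gives

$$I(r)-I(p)=\frac{t^2}2\Big[\mathbb E\zeta^2-\mathbb E\big(a+\mathbb E[b|X,Z]\big)^2-\mathbb E\big(b+\mathbb E[a|Y,Z]\big)^2\Big]+O(t^4).$$

The bracket is at most $-2\,\mathbb E[ab]<0$. ∎

Suppose now that an estimator satisfies $\Pr_q(\hat I_n\le I(q)+\epsilon')\ge1-2e^{-Cn}$ for all $q\in\mathcal P$, with one constant $C>0$. By Theorem 1(a), $\Pr_p(\hat I_n\le\underline I(p)+\epsilon')\to1$. For $p$ as in Proposition 1 and small $\epsilon'$, this contradicts consistency at $p$. So no consistent estimator, CCMI included, has this guarantee for every $\epsilon'$.

## 3 Classifier Based Certificates

Evaluating $\Lambda$ requires a non-convex maximization. The two certificates of this Section avoid it.

### 3.1 Sum Based Certification

Put $\theta=(1-\alpha)/(\beta-\alpha)$ and

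$$D=\theta\,\beta\log\beta+(1-\theta)\,\alpha\log\alpha .$$

By convexity of $t\log t$, every density on a unit cube with values in $[\alpha,\beta]$ has entropy at least $-D$. We have $D=\log\beta$ for $\alpha=0$, and $D=(1-\alpha)\log\beta+O(1)$ for fixed $\alpha$ as $\beta\to\infty$.

**Theorem 2.** For every $p\in\mathcal P$,

$$\underline I(p)\ \ge\ I(X;Y,Z)+I(Y;X,Z)-D\ \ge\ 2I(p)-D.\tag{2}$$

Hence $\mathcal R=\{(I(p),\underline I(p)):p\in\mathcal P\}$ lies in the triangle with vertices $(0,0)$, $(D/2,0)$ and $(D,D)$. Moreover:

(a) If $\alpha=0$ and $\beta=k^2$ for an integer $k$, then $\mathcal R$ is the whole triangle.

(b) For any fixed $\alpha$, as $\beta\to\infty$, $\mathcal R$ contains a triangle with vertices $(0,0)$, $(D/2-O(\log\log\beta),0)$ and $(D,D)$.

*Proof.* Take any extension and write $Z'=(Z,W)$. The chain rule gives

$$I(X;Y,Z')+I(Y;X,Z')-I(X;Y|Z')=h(X)+h(Y)+h(Z')-h(X,Y,Z').$$

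Entropies on unit cubes are non-positive, so the right side is at most $D$. Dropping $W$ can only decrease the first two terms on the left, which proves the first inequality in (2). The second holds because each of $I(X;Y,Z)$ and $I(Y;X,Z)$ is at least $I(p)$.

The set $\mathcal R$ is convex. Indeed, if two densities are placed side by side along $z_1$, with that coordinate rescaled, both $I$ and $\underline I$ combine linearly. The uniform density gives $(0,0)$. Next let $p=\beta$ where $(y_1-x_1)\bmod1<\theta$, and $p=\alpha$ elsewhere. Its slices have uniform marginals, so $I(p)=D$, and (2) forces $\underline I(p)=D$.

For the third vertex, let $A_1,\dots,A_k$ split $[0,1]$ into equal intervals. In case (a), let $p_z$ be the average over $i$ of the product slices $k^2\mathbb 1_{A_i}(x_1)\mathbb 1_{A_i}(y_1)$. Then $\underline I(p)=0$ and $I(p)=\log k=D/2$.

In case (b), put $\epsilon=1/\log\beta$, $k=\lfloor\epsilon\sqrt\beta\rfloor$ and $u_i=\epsilon+(1-\epsilon)k\mathbb 1_{A_i}$. The products $\epsilon^{-2}u_i(x_1)u_i(y_1)$ take values in $[1,\beta]$. Let $p_z$ be their average on a set of $z$ of measure $\mu$, and the constant $\alpha$ elsewhere, where $\mu\epsilon^{-2}+(1-\mu)\alpha=1$. Then $\underline I(p)=0$, and that set has probability at least $1-\alpha$.

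Given $z$ in that set, $X_1$ and $Y_1$ fall in the same interval with probability at least $(1-\epsilon)^2$. Under the product of their marginals this probability is $1/k$. By data processing,

$$I(p)\ge(1-\alpha)\big[(1-\epsilon)^2\log k-\log2\big]=D/2-O(\log\log\beta).\qquad∎$$

Both MI terms in (2) carry a positive sign, so we may replace them by lower bounds. Define

$$\text{MI-Sum}=\hat I(X;Y,Z)+\hat I(Y;X,Z)-D,$$

where $\hat I$ is the estimator of Mukherjee et al. (2019). Their Theorem 2 concerns a classifier clipped to $[\tau,1-\tau]$ and evaluated on $n$ fresh i.i.d. points from each of the joint and product laws. It gives $\hat I\le\text{MI}+\epsilon$ with probability at least $1-2e^{-Cn}$, where $C$ depends only on $\epsilon$ and $\tau$. Product samples can be formed from disjoint pairs of observations. Therefore $\text{MI-Sum}-2\epsilon$ is a $4e^{-Cn}$-certificate, however poorly the classifiers are trained.

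### 3.2 Operator Norm Based Certification

The next certificate can detect very weak dependence. For a bounded critic $T(x,y,z)$, let $\|T\|_{\rm op}$ be the essential supremum over $z$ of the norm of the integral operator $L^2(\mathcal Y)\to L^2(\mathcal X)$ with kernel $T_z$.

**Theorem 3.** For every $p\in\mathcal P$,

$$\mathbb E_pT\le\sqrt\beta\,\|T\|_{\rm op}+\|T\|_\infty\sqrt{2\,\underline I(p)}.$$

*Proof.* Let $g$ be a slice of mass $m>0$, and write $\bar g=u\otimes v$ with $u,v\ge0$. Since $g\le\beta$, Pinsker's inequality gives

$$\|g-\min(\bar g,\beta)\|_1\le\|g-\bar g\|_1\le\sqrt{2m\varphi(g)}.$$

We expand the truncation into products, using a device from the theory of matrix means (Bhatia and Parthasarathy 2000). If $\xi$ is Cauchy with scale $1/2$, then

$$\min(t,\beta)=\sqrt{t\beta}\;e^{-|\log(t/\beta)|/2}=\sqrt\beta\;\mathbb E\big[\beta^{-i\xi}\,t^{1/2+i\xi}\big],$$

where $0^{1/2+i\xi}=0$. Put $t=u(x)v(y)$. As $\|u^{1/2+i\xi}\|_2\,\|v^{1/2+i\xi}\|_2=\sqrt m$, we get $\int T_z\min(\bar g,\beta)\le\sqrt{\beta m}\,\|T\|_{\rm op}$. Hence

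$$\int T_z\,g\le\sqrt{\beta m}\,\|T\|_{\rm op}+\|T\|_\infty\sqrt{2m\varphi(g)} .$$

Apply this to the slices of an extension $r$ and integrate over $(z,w)$. Since $\int m=1$, Cauchy-Schwarz gives $\int\sqrt m\le1$ and $\int\sqrt{m\varphi}\le\sqrt{I(r)}$. Now take the infimum over $r$. ∎

## 4 Results for Specific Models

### 4.1 Linear Relations

MI-Sum is nearly optimal for a compact analogue of the additive noise benchmarks of Mukherjee et al. (2019). Let $\alpha=0$ and $d_x=d_y=1$. Let $X$, $Z$ and $N\sim\mathcal U(0,\sigma)$ be independent and uniform, with $1/\beta\le\sigma\le1$. For an arbitrary measurable $\phi$, put $Y=(X+\phi(Z)+N)\bmod1$. Then $I(p)=\log(1/\sigma)$, and both lower bounds in (2) equal $\Delta=2I(p)-\log\beta$.

**Proposition 2.** In this model, $\Delta_+\le\underline I(p)\le\Delta_++\frac12e^{-|\Delta|}$.

*Proof.* The lower bound is (2). For the upper bound, let $U\sim\mathcal U(0,\ell)$ be independent, with $\ell=1/(\beta\sigma)$, and put $W=(X-U)\bmod1$. The density of $(X,Y,Z,W)$ is at most $1/(\ell\sigma)=\beta$, and $W,U,N,Z$ are independent. Reduction modulo 1 does not increase entropy, so $I(X;Y|Z,W)\le h(U+N)-\log\sigma$. A sum of independent uniforms of widths $a\ge b$ has entropy $\log a+b/(2a)$. Since $\ell/\sigma=e^\Delta$, the claim follows. ∎

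### 4.2 Non-Linear Relations

Below $D/2$, the size of the CMI does not decide certifiability. Consider $p=1+\frac12\operatorname{sign}(x-y)$ with $\alpha\le\frac12$. Split $[0,1]$ into $k$ equal intervals. Let $T=k/(\pi(i-j))$ when $x$ and $y$ lie in intervals $i\ne j$, and $T=0$ otherwise. Hilbert's inequality gives $\|T\|_{\rm op}\le1$, while

$$\mathbb E_pT=\frac1\pi\sum_{j=2}^k\frac1j\to\infty .$$

By Theorem 3, $\underline I(p)>0$ for every finite $\beta\ge3/2$. We now show that this requires a lack of smoothness.

For $s,L>0$, let $\mathcal S(s,L)$ consist of the densities with $\frac12\le p\le\frac32$ that have the following property. For almost every $z$ and every cube of side $\ell$ in $\mathcal X\times\mathcal Y$, the slice $p_z$ is uniformly within $L\ell^s$ of a polynomial of degree at most $\lfloor s\rfloor$ on that cube. This is the Hölder-Zygmund condition of order $s$ in $(x,y)$. The dependence on $z$ is unrestricted.

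**Theorem 4.** Fix $\alpha<\frac12$, let $d=\min(d_x,d_y)$, and put $\rho(\beta)=\sup_{p\in\mathcal S(s,L)}\underline I(p)$. For all sufficiently large $\beta$,

$$\begin{cases}\rho(\beta)\asymp\beta^{-2s/(d-2s)}&\text{if }s<d/2,\\ \log(1/\rho(\beta))\asymp\sqrt\beta&\text{if }s=d/2,\\ \rho(\beta)=0&\text{if }s>d/2.\end{cases}$$

The constants, and the threshold on $\beta$, depend only on $s,L,\alpha,d_x,d_y$.

For the upper bound, the hidden variable first confines $X$ to one of about $\beta$ cells. Inside a cell, Grothendieck's inequality explains many further scales of dependence at the cost of a constant factor in the density. For the lower bound, we apply Theorem 3 to a wavelet series with Hadamard coefficients. The proof is in Section 7.

## 5 Application to Conditional Independence Testing

A test has *level* $\delta$ if it rejects with probability at most $\delta$ under every $q\in\mathcal P$ with $X\perp Y|Z$.

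**Corollary 1.** If $\underline I(p)=0$, every level $\delta$ test has power at most $\delta$ against $p$, at every sample size. There is a single sequence of level $\delta$ tests whose power tends to one against every $p$ with $\underline I(p)>0$. In particular, it detects every $p$ with $I(X;Y|Z)>D/2$.

So the conclusion of the Shah-Peters theorem fails for every finite $\beta>1$. The next result describes how it returns as $\beta$ grows. Let $n^*(\beta)$ be the least $n$ for which some level $\frac14$ test has power at least $\frac34$ against at least one member of $\mathcal S(s,L)$.

**Theorem 5.** In the setting of Theorem 4, for all sufficiently large $\beta$,

$$\begin{cases}n^*(\beta)\asymp\beta^{2s/(d-2s)}&\text{if }s<d/2,\\ \log n^*(\beta)\asymp\sqrt\beta&\text{if }s=d/2,\\ n^*(\beta)=\infty&\text{if }s>d/2.\end{cases}$$

Equivalently, with $n$ samples the critical density bound has order $n^{d/(2s)-1}$, $(\log n)^2$ and $1$ in the three cases.

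## 6 Conclusion and Future Directions

A density bound makes CMI partly certifiable without any regularity in the conditioning variable. Dependence in the upper half of the permitted range can always be certified, through a sum of two MI estimates. In the lower half the answer depends on the shape of the density in $(x,y)$, with a transition at smoothness $d/2$. We have determined the region $\mathcal R$ exactly only for $\alpha=0$ and square $\beta$, and we make no claim that optimal critics can be learned efficiently. Both questions remain open.

## 7 Supplementary : Theoretical Properties of Certifiable CMI

### Notation and Cited Results

Let $\mathcal B$ be the set of all measurable functions from $\mathcal X\times\mathcal Y\times\mathcal Z$ to $[\alpha,\beta]$, normalized or not. The formulas in terms of $\varphi$ define $I$ and $\underline I$ on $\mathcal B$. A *level $j$ cube* is a dyadic cube of side $2^{-j}$.

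For a kernel $K$, let $\gamma_2(K)$ be the infimum of $\sup_x\|\Phi(x)\|\sup_y\|\Phi'(y)\|$ over Euclidean factorizations $K(x,y)=\langle\Phi(x),\Phi'(y)\rangle$. This is a norm. We use two published results.

- **Grothendieck's inequality**, with constant below 2 (Krivine 1979). A finite real matrix with $\gamma_2(K)\le\frac12$ can be written as $K(x,y)=\mathbb E[U(x)V(y)]$ for random $\pm1$-valued functions $U,V$. Multiplying both by an independent fair sign, we may assume $\mathbb EU=\mathbb EV=0$.
- **Daubechies (1988).** For each $k$ there is a compactly supported $\psi\in C^k(\mathbb R)$ with $\int\psi=0$ such that the functions $2^{j/2}\psi(2^jt-l)$, $j,l\in\mathbb Z$, are orthonormal.

### Basic Lemmas

The first lemma adapts the digit embedding of Shah and Peters (2020) and the setwise limit argument of Sutherland (2026).

**Lemma 1 (Hiding).** Let $r$ be an extension of $p\in\mathcal P$. There are $q_j\in\mathcal P$ with $I(q_j)=I(r)$ such that $\mathbb E_{q_j}F\to\mathbb E_pF$ for every $n$ and every bounded measurable function $F$ of $n$ samples.

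*Proof.* Choose a measure preserving map $\Gamma_j:\mathcal Z\to\mathcal Z\times[0,1]$ that sends each level $j$ cube $Q$ to $Q\times[0,1]$. For instance, keep the first $j$ binary digits of $z_1$, and deal the later ones alternately to $z_1$ and $w$. Put $q_j(x,y,z)=r(x,y,\Gamma_j(z))$. Then $q_j\in\mathcal P$, $I(q_j)=I(r)$, and $\int_Qq_j\,dz=\int_Qp\,dz$ for each such $Q$.

If $F$ depends on each $z_i$ only through its level $j_0$ cube, the two expectations agree for all $j\ge j_0$. Such functions are dense in $L^1$, and all the sample densities are bounded by $\beta^n$. ∎

**Lemma 2 (Regularity).** Both $I$ and $\underline I$ are uniformly $L^1$-continuous on $\mathcal B$, and $\underline I$ is convex. If $\alpha>0$, both are Lipschitz with constant $2\log(\beta/\alpha)$.

*Proof.* With $\eta(t)=t\log t$,

$$I(p)=\int\eta(p)-\int\eta(p_{XZ})-\int\eta(p_{YZ})+\int\eta(p_Z).$$

The function $\eta$ has a concave modulus of continuity on $[0,\beta]$, and marginalization contracts $L^1$ distances. Jensen's inequality therefore gives a modulus for $I$. The same modulus applies to extensions and to $\varphi$. If $\alpha>0$, the derivative of $\varphi$ at $g$ is the function $\log(gm/(g_Xg_Y))$, which is bounded by $2\log(\beta/\alpha)$ in absolute value.

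Given an extension $r$ of $p$ and another $p'\in\mathcal B$, set

$$r'=r+(\beta-r)\frac{(p'-p)_+}{\beta-p}-(r-\alpha)\frac{(p-p')_+}{p-\alpha},$$

with $0/0=0$. Then $r'$ extends $p'$ and $\|r'-r\|_1=\|p'-p\|_1$. So $\underline I$ inherits the modulus of $I$. Placing two extensions side by side in $w$ proves convexity. ∎

**Lemma 3 (Rounding to Products).** If $p\in\mathcal P$ and $\underline I(p)=0$, then $p$ is an $L^1$ limit of densities in $\mathcal P$ that have an extension with $I(r)=0$.

*Proof.* We first show that a slice with small $\varphi(g)$ is close to a product in $\mathcal G$. Write $\bar g=u\otimes v$ and $\epsilon=\|g-\bar g\|_1\le\sqrt{2\beta\varphi(g)}$. We may assume $0<\epsilon<1/16$. Let $u_\pm$ and $v_\pm$ be upper and lower $\epsilon^{1/4}$-quantiles of $u$ and $v$ under Lebesgue measure.

We have $\bar g\ge u_+v_+$ on a set of measure at least $\sqrt\epsilon$. Since $g\le\beta$, this forces $u_+v_+\le\beta+\sqrt\epsilon$. Similarly $u_-v_-\ge\alpha-\sqrt\epsilon$. Clipping $u$ and $v$ at these quantiles gives a product $g_0\ge0$ with values in $[\alpha-\sqrt\epsilon,\beta+\sqrt\epsilon]$. It equals $\bar g$ outside a set of measure at most $4\epsilon^{1/4}$, so

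$$\|g-g_0\|_1\le\epsilon+4(\beta+1)\epsilon^{1/4}.$$

Because $\alpha<1<\beta$, the product $g_0^{1-t}$ lies in $\mathcal G$ for some $t=t(\epsilon)\to0$, and it is uniformly close to $g_0$.

Now take extensions of $p$ with $I(r)\to0$. By Lemma 2, we may average them over fine grids in $(z,w)$, with $o(1)$ change in $L^1$ and in $I$, so that each has finitely many slices. By Markov's inequality, all but an $o(1)$ fraction of the slices have $\varphi=o(1)$. Replace these by nearby products in $\mathcal G$, and the others by the constant 1. The total mass is now $1+o(1)$. Restore it to 1 by assigning an $o(1)$ share of the $w$-interval to the constant slice $\alpha$ or $\beta$, and rescaling the rest. The resulting marginals converge to $p$. ∎

### Proof of Theorem 1

(a) For any extension $r$, Lemma 1 gives

$$\Pr{}_p(L_n>I(r))=\lim_j\Pr{}_{q_j}(L_n>I(q_j))\le\delta .$$

Let $I(r)$ decrease to $\underline I(p)$.

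(b) By Lemma 2, $\underline I$ is convex and continuous on the closed convex set $\mathcal B\subset L^1$. By the Fenchel-Moreau theorem it equals its biconjugate. Its conjugate at $f\in L^\infty$ is

$$\sup_{p\in\mathcal B}\Big[\int fp-\underline I(p)\Big]=\sup_{\alpha\le r\le\beta}\iint\Big[\int f_z\,r_{z,w}-\varphi(r_{z,w})\Big]dz\,dw=\Lambda(f).$$

For the last equality, near-maximizers can be chosen measurably in $z$ from a countable dense subset of $\mathcal G$.

If $\alpha>0$, infimal convolution with $2\log(\beta/\alpha)\|\cdot\|_1$ extends $\underline I$ to a convex function on $L^1$ with that Lipschitz constant. Any subgradient at $p$ attains the supremum and has the stated bound.

(c) Both $\mathbb E_pf$ and $\Lambda(f)$ are $\beta$-Lipschitz in $f$ for the $L^1$ norm. So the supremum in (b) may be restricted to a fixed $L^1$-dense sequence $f_1,f_2,\dots$ of bounded functions. Let $L_n$ be the maximum over $j\le n$ of (1), with critic $f_j$ and with $\delta2^{-j}n^{-2}$ in place of $\delta$.

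Hoeffding's inequality and a union bound give $\Pr_p(L_n>\underline I(p))\le\delta/n^2$. Thus $L_n$ is a $\delta$-certificate, and $\limsup L_n\le\underline I(p)$ by Borel-Cantelli. The strong law, applied to each $f_j$, gives $\liminf L_n\ge\underline I(p)$. ∎

### Proof of Corollary 1

If $p$ has an extension with $I(r)=0$, the $q_j$ of Lemma 1 are nulls, so the power at $p$ is at most $\delta$. At fixed $n$, power is $L^1$-continuous in $p$. Lemma 3 therefore extends the conclusion to all $p$ with $\underline I(p)=0$.

For the second claim, reject when the certificate of Theorem 1(c) is positive. The last claim follows from (2). ∎

### Lemmas for Theorems 4 and 5

By symmetry, assume $d=d_x$. Constants $c,C>0$ depend only on $s,L,\alpha,d_x,d_y$. Put

$$A(J)=\sum_{j=1}^J2^{j(d/2-s)}.$$

The next two lemmas show that dependence can be hidden down to the scale $2^{-J}$ at which $A(J)$ reaches order $\sqrt\beta$, and in general no further.

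**Lemma 4 (Hiding Coarse Scales).** There is $c>0$ such that the following holds for all sufficiently large $\beta$ and $J$ with $A(J)\le c\sqrt\beta$. For each $p\in\mathcal S(s,L)$ there is $\tilde p\in\mathcal P$ with

$$\tilde p\ge\tfrac14,\qquad\|p-\tilde p\|_\infty\le C2^{-sJ},\qquad\underline I(\tilde p)=0.$$

Moreover, $\underline I(p)\le C2^{-2sJ}$.

*Proof.* Put $a=\frac12-\alpha$ and $\lambda=a^2/64$. Let $i$ be the largest integer for which $M=2^{id}$ satisfies $9M/\lambda\le\beta$. Then $M\asymp\beta$.

*Step 1: approximation.* Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each level $j$ cube of $\mathcal X\times\mathcal Y$. It preserves integrals, reproduces such polynomials, and is bounded in supremum norm uniformly in $j$. Hence $\|p_z-\Pi_jp_z\|_\infty\le C2^{-sj}$.

Put $\tilde p_z=\Pi_Jp_z$. For large $J$ we have $\|p-\tilde p\|_\infty\le a/4$, so $\tilde p\in\mathcal P$ and $\tilde p\ge\frac14$. Write $\tilde p_z=\sum_{j=0}^J\Delta_j$, where $\Delta_j=(\Pi_j-\Pi_{j-1})p_z$ and $\Pi_{-1}=0$. Then $\|\Delta_j\|_\infty\le C2^{-sj}$.

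*Step 2: factorization.* Fix a level $i$ cube $Q\subset\mathcal X$. Let $K_Q$ be the restriction of $\tilde p_z$ to $Q\times\mathcal Y$, minus its mean over $x\in Q$.

For $j>i$ and fixed $y$, the function $\Delta_j(\cdot,y)$ is a polynomial on each of the $2^{(j-i)d}$ level $j$ subcubes of $Q$. Its coefficients in rescaled local coordinates are $O(2^{-sj})$. Let $\Phi'(y)$ list all these coefficients. Let $\Phi(x)$ list the local monomials in the block of the subcube containing $x$, with zeros elsewhere. This shows that $\gamma_2(\Delta_j)\le C2^{-sj}2^{(j-i)d/2}$ on $Q\times\mathcal Y$. Subtracting the mean over $x$ at most doubles the norm.

For $j\le i$, the function $\Delta_j(\cdot,y)$ is a single polynomial on $Q$, with gradient $O(2^{j(1-s)})$. After centering, its supremum is $O(2^{j(1-s)-i})$, and by the same factorization so is its $\gamma_2$ norm. Summing over $j$,

$$\gamma_2(K_Q)\le C(i+1)2^{-i\min(s,1)}+CM^{-1/2}A(J)\le a/32,\tag{3}$$

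provided $\beta$ is large and $c$ is small.

Averaging $p$ and $\tilde p$ over a fine dyadic grid in $(x,y,z)$ preserves (3) and the pointwise bounds of Step 1. By Lemma 2, it changes $\underline I$ arbitrarily little. We may therefore assume that there are finitely many slices, each a finite matrix.

*Step 3: a mixture of products.* Fix $z$ and put $F=\tilde p_z-(1-\lambda)\alpha$, so that $a/2\le F\le2$. Let $b_Q(y)$ and $b(y)$ be the means of $F(\cdot,y)$ over $Q$ and over $\mathcal X$. Set

$$v_Q=b_Q-\frac a8\,b\in\Big[\frac a4,2\Big],\qquad\kappa=\frac a{8-a}.$$

If $v$ denotes the average of $v_Q$ over the $M$ cubes, then $v_Q+\kappa v=b_Q$. Also $F=b_Q+K_Q$ on $Q\times\mathcal Y$.

By (3), $\gamma_2(4K_Q/v_Q)\le\frac12$. Grothendieck's inequality gives centered random signs with $\mathbb E[U_Q(x)V_Q(y)]=4K_Q(x,y)/v_Q(y)$. Draw $Q$ uniformly, draw its signs, and form the product function

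$$g(x,y)=\frac1\lambda\Big[\kappa+M\,\mathbb 1_Q(x)\big(1+\tfrac12U_Q(x)\big)\Big]\cdot v_Q(y)\big(1+\tfrac12V_Q(y)\big).$$

Then $1\le g\le6M/\lambda$. For $x$ in a given cube $Q$,

$$\lambda\,\mathbb Eg=\kappa v+v_Q+K_Q=F .$$

Use $g$ with probability $\lambda$, and the constant $\alpha$ otherwise. This writes $\tilde p_z$ as a finite mixture of products in $\mathcal G$. Hence $\underline I(\tilde p)=0$.

*Step 4: the remainder.* Let $e=p_z-\tilde p_z$, and replace $g$ by $g'=g(1+e/F)$. Since $|e/F|\le\frac12$, we have $\frac12\le g'\le9M/\lambda$, so $g'\in\mathcal G$. The new mixture has mean $p_z$.

The function $\log(\overline{g'}/g)$ is a function of $x$ plus a function of $y$, so it has the same integral against $g'$ as against $\overline{g'}$. Therefore

$$\int\Big[g'\log\frac{g'}g-g'+g\Big]=\varphi(g')+\int\Big[\overline{g'}\log\frac{\overline{g'}}g-\overline{g'}+g\Big]\ge\varphi(g').$$

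By $\log t\le t-1$, the left side is at most $\int(g'-g)^2/g=\int ge^2/F^2$. Thus

$$\lambda\,\mathbb E\varphi(g')\le\int e^2/F\le C2^{-2sJ}.$$

Integrating over $z$ completes the proof. ∎

**Lemma 5 (Exposing Fine Scales).** There is $p\in\mathcal S(s,L)$, not depending on $z$, such that for every large $J$ some critic $T$ satisfies

$$\|T\|_{\rm op}\le1,\qquad\|T\|_\infty\le C2^{Jd/2},\qquad\mathbb E_pT\ge cA(J).$$

*Proof.* Take a Daubechies wavelet $\psi\in C^k$ with $k=\lfloor s\rfloor+1$, translated by an integer so that it is supported in some $[0,2^{j_0}]$. For $j\ge j_0$, consider

$$\Psi_{j,\mu}(x)=\prod_{l=1}^d2^{j/2}\psi(2^jx_l-2^{j_0}\mu_l),\qquad\mu\in\{0,\dots,2^{j-j_0}-1\}^d .$$

These functions are orthonormal on the unit cube. At level $j$ there are $N_j=2^{(j-j_0)d}$ of them, with essentially disjoint supports. We evaluate them at $y$ through its first $d$ coordinates. Let $H_j$ be a Hadamard matrix of order $N_j$, and put

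$$T_j(x,y)=N_j^{-1/2}\sum_{\mu,\nu}H_j(\mu,\nu)\,\Psi_{j,\mu}(x)\,\Psi_{j,\nu}(y).$$

The $T_j$ are orthogonal, with $\int T_j=0$ and $\|T_j\|_2^2=N_j$. Their derivatives of order $l\le k$ are $O(2^{j(d/2+l)})$. For a small constant $\epsilon>0$, define

$$p=1+\epsilon\sum_{j\ge j_0}2^{-j(s+d/2)}T_j .$$

On a cube of side $\ell$, replace the terms with $2^{-j}\ge\ell$ by their Taylor polynomials of degree $k-1$, and drop the others. The error is at most

$$C\epsilon\Big(\ell^k\sum_{2^{-j}\ge\ell}2^{j(k-s)}+\sum_{2^{-j}<\ell}2^{-js}\Big)\le C\epsilon\,\ell^s .$$

Also $\|p-1\|_\infty\le C\epsilon$. So $p\in\mathcal S(s,L)$ when $\epsilon$ is small.

Let $T=\sum_{j=j_0}^JT_j$. In the wavelet coordinates it is block diagonal with orthogonal blocks, so $\|T\|_{\rm op}=1$. Summing the supremum norms gives $\|T\|_\infty\le C2^{Jd/2}$. Finally,

$$\mathbb E_pT=\epsilon\sum_{j=j_0}^J2^{-j(s+d/2)}N_j\ge cA(J).\qquad∎$$

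### Proof of Theorems 4 and 5

Suppose first that $s>d/2$. Then $A(J)$ is bounded, so for large $\beta$ Lemma 4 applies to all large $J$. Hence $\rho(\beta)=0$, and Corollary 1 gives $n^*(\beta)=\infty$.

Now let $s\le d/2$. Let $J_1$ be the largest $J$ allowed in Lemma 4. Let $J_2$ be the smallest $J$ for which Lemma 5 guarantees $\mathbb E_pT\ge3\sqrt\beta$. Lemma 4 and Theorem 3 give

$$c\,\beta\,2^{-dJ_2}\le\rho(\beta)\le C2^{-2sJ_1}.\tag{4}$$

For testing, take $T$ from Lemma 5 at $J=J_2$, and reject when its sample mean exceeds $2\sqrt\beta$. By Theorem 3, every null has $\mathbb ET\le\sqrt\beta$. By Hoeffding's inequality, both the level and the type II error at the density of Lemma 5 are at most $\exp(-n\beta/(2\|T\|_\infty^2))$.

Conversely, take any $p\in\mathcal S(s,L)$ and the $\tilde p$ of Lemma 4 at $J=J_1$. By Corollary 1, a level $\frac14$ test has power at most $\frac14$ against $\tilde p$. Moreover,

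$$D_{KL}(p\,\|\,\tilde p)\le\int\frac{(p-\tilde p)^2}{\tilde p}\le C2^{-2sJ_1}.$$

By Pinsker's inequality, the power against $p$ is at most $\frac14+C\sqrt n\,2^{-sJ_1}$. Together, these bounds give

$$c\,2^{2sJ_1}\le n^*(\beta)\le\big\lceil C2^{dJ_2}/\beta\big\rceil.\tag{5}$$

If $s<d/2$, then $2^{J_1}\asymp2^{J_2}\asymp\beta^{1/(d-2s)}$. Both sides of (4) then have order $\beta^{-2s/(d-2s)}$, and both sides of (5) have the reciprocal order. If $s=d/2$, then $A(J)=J$ and $J_1\asymp J_2\asymp\sqrt\beta$, so (4) and (5) give the logarithmic statements. ∎
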